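# A necessary and sufficient condition and optimal estimates for gap function error bounds in differential systems of coupled variational-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear evolution equation coupled with two nested, history-dependent variational-hemivariational inequalities. Tam and Chen bounded the error of a trial trajectory by two regularized gap functions. They assumed bounded constraint sets, large regularization parameters and a strengthened smallness condition. We remove these three assumptions and keep the usual monotonicity, Lipschitz coupling and compactness hypotheses. In reflexive spaces, a bound of their form holds for a given solution if and only if the static systems frozen along that solution are uniformly calm under load perturbations. For Lipschitz principal operators in arbitrary Banach spaces, the same condition characterizes when a modified D-gap function estimates the error from both sides. Under the original smallness condition of the existence theory, we find the best possible bound for all regularization parameters and show that it is attained. An application covers two elastic bodies with a small friction constant and convex contact potentials of arbitrary stiffness.

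**Keywords:** differential variational-hemivariational inequality; history-dependent operator; gap function; error bound; calmness; contact problem

**2020 Mathematics Subject Classifications:** 47J20; 49J40; 49J53; 65M15; 74M15

## 1. Introduction

Let $0<T<\infty$. For $i=1,2$, let $U,X_i,W_i$ be real Banach spaces, $V_i$ normed spaces and $P_i\subset X_i$. The data are $u_0\in U$, $f\in C([0,T];X_2^*)$ and the mappings

$$
\begin{array}{ll}
A:\mathcal D(A)\subset U\to U, & H:[0,T]\times U\times X_1\to U,\\
F:[0,T]\times X_2\times X_1\to X_1^*, & G:[0,T]\times X_1\times X_2\to X_2^*,\\
Q:[0,T]\times V_1\times U\to X_1^*, & \mathcal S_i:C([0,T];X_1)\to C([0,T];V_i),\\
\Upsilon:V_2\times X_1\times X_1\to\mathbb R, & \varphi:X_2\to\mathbb R,\\
J_1:W_2\times W_1\to\mathbb R, & J_2:W_1\times W_2\to\mathbb R,\\
M:X_1\to W_1, & N:X_2\to W_2 .
\end{array}
$$

We write $\mathcal T$ for the semigroup generated by $A$, and $J_i^\circ$ for Clarke's directional derivative in the second variable.

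**Problem 1.1.** Find continuous $u:[0,T]\to U$, $x:[0,T]\to P_1$ and $z:[0,T]\to P_2$ such that, for all $t\in[0,T]$, $y\in P_1$ and $v\in P_2$,

$$
u(t)=\mathcal T(t)u_0+\int_0^t\mathcal T(t-s)H(s,u(s),x(s))\,ds,\tag{1}
$$

$$
\begin{aligned}
&\langle F(t,z(t),x(t))+Q(t,(\mathcal S_1x)(t),u(t)),y-x(t)\rangle+\Upsilon((\mathcal S_2x)(t),x(t),y)\\
&\qquad-\Upsilon((\mathcal S_2x)(t),x(t),x(t))+J_1^\circ(Nz(t),Mx(t);My-Mx(t))\ge0,
\end{aligned}\tag{2}
$$

$$
\langle G(t,x(t),z(t))-f(t),v-z(t)\rangle+\varphi(v)-\varphi(z(t))+J_2^\circ(Mx(t),Nz(t);Nv-Nz(t))\ge0.\tag{3}
$$

Hao–Wang–Han [1] introduced this system to model the contact of two elastic bodies. Their existence and uniqueness theorem uses the smallness condition

$$
\mathfrak h(0):\qquad \alpha_1,\alpha_2>0,\qquad \beta_1\beta_2<\alpha_1\alpha_2 ,
$$

where $\alpha_i$ are net monotonicity constants and $\beta_i$ are coupling constants, defined in Section 2.

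The regularized gap function is due to Fukushima [2]. Error bounds based on it were obtained for variational inequalities in [3–5], for variational-hemivariational inequalities in [6], and for differential systems with one inequality in [7, 8]. Differences of regularized gap functions, called D-gap functions, go back to [9, 10]. They yield upper error bounds for a single variational-hemivariational inequality in [11, 12].

The closest work is Tam–Chen [13, Theorem 3.5]. Let $\Delta,\Theta$ be the regularized gap functions of (2) and (3), with parameters $\omega_1,\omega_2$. For trial triples satisfying (1) exactly, that theorem gives explicit estimates which bound the total error $E$ in the form

$$
E(t)\le C\Big(\eta(t)+\int_0^t\eta(s)\,ds\Big),\qquad t\in[0,T],\tag{4}
$$

with $\eta=\sqrt\Delta+\sqrt\Theta$. It requires bounded $P_1,P_2$ and

$$
\mathfrak h'(0):\qquad \tilde\alpha_i:=\alpha_i-\frac1{2\omega_i}>0,\qquad 2\beta_1\beta_2<\tilde\alpha_1\tilde\alpha_2 .
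$$

Under the standing hypotheses of Section 2, we improve this theorem in three ways. In each, the $P_i$ may be unbounded, the $\omega_i>0$ are arbitrary, and a residual in (1) is allowed.

- **The exact condition (Theorem 3.4).** If $X_1,X_2$ are reflexive, (4) holds for a given solution if and only if that solution is *uniformly calm*. This is a property of static systems and does not involve the gap functions. No smallness is assumed, and $\alpha_1,\alpha_2$ may be negative.
- **Two-sided bounds (Theorem 3.5).** The function $\Delta$ need not tend to zero with the error. For Lipschitz $F,G$ and a uniformly calm solution, we construct a smaller estimator that is equivalent to the error in every $L^p$ norm in time.
- **The optimal bound (Theorem 3.6).** Under $\mathfrak h(0)$ we determine the largest error compatible with given constants and given continuous gap functions. Wherever [13, Theorem 3.5] applies, our bounds for $x$ and $u$ are at most half of those in [13].

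Several earlier ideas are used or paralleled here. Drusvyatskiy–Ioffe–Lewis [14] showed, for minimization problems, that a small model decrease places a point near an almost stationary point, and they deduced error bounds from this. We follow that strategy. Our system has no potential and $F,G$ need not be Lipschitz, so we prove a hemivariational counterpart of the Brøndsted–Rockafellar property of monotone operators [15]. Necessary conditions and sufficient conditions for D-gap error bounds of static variational inequalities appear in [16]. Frozen inequalities are used for the well-posedness of a different coupled system in [17].

Section 2 contains the hypotheses and auxiliary estimates, Section 3 the three theorems, and Section 4 the contact problem.

## 2. Preliminaries and hypotheses

For a locally Lipschitz function $J$, the derivative $J^\circ(a;v)$ is sublinear in $v$ and upper semicontinuous in $(a,v)$. Its modulus is at most $\|v\|$ times a local Lipschitz constant [18]. A finite convex lower semicontinuous function on a Banach space is locally Lipschitz, so its subdifferential is nonempty and locally bounded. We also use two classical results.

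**Lemma 2.1 (Fan [19]).** *Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $K_y$, $y\in K$, be compact sets. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_lK_{y_l}$ for all $y_1,\dots,y_n\in K$, then $\bigcap_{y\in K}K_y\neq\emptyset$.*

**Lemma 2.2 (Ekeland [20]).** *Let $\psi$ be a real lower semicontinuous function, bounded below, on a complete metric space, and let $\sigma>0$. There is $\xi$ with $\psi(\xi)\le\inf\psi+\sigma$ and $\psi(y)\ge\psi(\xi)-\sigma\operatorname{dist}(y,\xi)$ for all $y$.*

The following **standing hypotheses** apply throughout Sections 2 and 3. All constants are nonnegative and uniform in the remaining variables.

$\mathfrak h(A)$: $A$ generates a $C_0$-semigroup with $\|\mathcal T(t)\|\le m_H$ on $[0,T]$.

$\mathfrak h(P)$: $P_1,P_2$ are nonempty, closed and convex.

$\mathfrak h(H)$: $H$ is strongly measurable in $t$ and $a_H$-Lipschitz in each of $u$ and $x$, and $H(\cdot,0,0)$ is integrable.

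$\mathfrak h(F)$: $F(t,z,x)$ is continuous in $t$, $L_F$-Lipschitz in $z$ and demicontinuous in $x$, and $\langle F(t,z,x)-F(t,z,x'),x-x'\rangle\ge a_F\|x-x'\|^2$.

$\mathfrak h(G)$: $G(t,x,z)$ has the same properties with $x,z$ interchanged and with constants $L_G,a_G$.

$\mathfrak h(Q)$: $Q$ is continuous in $t$ and $L_Q$-Lipschitz in each of its other variables.

$\mathfrak h(J_i)$: $J_i(\zeta,\cdot)$ is locally Lipschitz and
$$J_i^\circ(\zeta,a;b-a)+J_i^\circ(\zeta',b;a-b)\le m_{J_i}\|a-b\|\big(\|a-b\|+\|\zeta-\zeta'\|\big).$$

$\mathfrak h(\Upsilon)$: $\Upsilon(s,x,\cdot)$ is convex and lower semicontinuous, and $\Upsilon(s,x,\cdot)-\Upsilon(s',x',\cdot)$ is Lipschitz with constant $a_\Upsilon\|x-x'\|+b_\Upsilon\|s-s'\|$.

$\mathfrak h(\mathcal S)$: $\|(\mathcal S_ix)(t)-(\mathcal S_ix')(t)\|\le a_{\mathcal S_i}\int_0^t\|x(s)-x'(s)\|\,ds$.

$\mathfrak h(M,N,\varphi)$: $M,N$ are linear and compact, and $\varphi$ is convex and continuous.

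We put $\mu_1=m_{J_1}\|M\|^2$, $\mu_2=m_{J_2}\|N\|^2$ and

$$
\begin{array}{lll}
\alpha_1=a_F-\mu_1-a_\Upsilon, & \beta_1=L_F+m_{J_1}\|M\|\|N\|, & \gamma=L_Qa_{\mathcal S_1}+b_\Upsilon a_{\mathcal S_2},\\
\alpha_2=a_G-\mu_2, & \beta_2=L_G+m_{J_2}\|M\|\|N\|, & h=a_Hm_H .
\end{array}
$$

**Remark 2.1.** These hypotheses are among those of [13]; for the form of $\mathfrak h(J_i)$, see [13, Remark 2.1(iii)]. The further boundedness, growth and semicontinuity conditions of [13] are not needed. We do not study existence, and all our estimates refer to a given solution. For each continuous $x$, equation (1) has a unique continuous solution $u$ by the contraction principle.

**Lemma 2.3.** *For $J=J_i$ and $m=m_{J_i}$,*

$$
|J^\circ(\zeta,a;v)-J^\circ(\zeta',a;v)|\le m\|\zeta-\zeta'\|\|v\|,\tag{5}
$$

$$
J(\zeta,a+v)-J(\zeta,a)\ge J^\circ(\zeta,a;v)-\tfrac m2\|v\|^2.\tag{6}
$$

*Moreover, $(\zeta,a,b)\mapsto J(\zeta,b)-J(\zeta,a)$ is continuous.*

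**Proof.** Take $b=a+\tau v$, $\tau>0$, in $\mathfrak h(J_i)$. By sublinearity,
$$J^\circ(\zeta,a;v)-m\|v\|\big(\tau\|v\|+\|\zeta-\zeta'\|\big)\le-J^\circ(\zeta',a+\tau v;-v)\le J^\circ(\zeta',a+\tau v;v).$$
Letting $\tau\downarrow0$ and exchanging $\zeta,\zeta'$ gives (5).

For $\zeta'=\zeta$, the middle term is at most the derivative of the Lipschitz function $\tau\mapsto J(\zeta,a+\tau v)$, wherever this derivative exists. Integration over $[0,1]$ gives (6).

By (6), $J^\circ$ equals the one-sided directional derivative. Hence $J(\zeta,b)-J(\zeta,a)=\int_0^1J^\circ(\zeta,a+\tau(b-a);b-a)\,d\tau$. By (5), this difference is $m\|b-a\|$-Lipschitz in $\zeta$, which proves the last claim. ∎

**Lemma 2.4.** *If $(t_n,z_n,x_n)\to(t,z,x)$, then $F_n=F(t_n,z_n,x_n)$ is bounded and converges weakly\* to $F(t,z,x)$. The same holds for $G$.*

**Proof.** For $v\in X_1$, monotonicity gives
$$\langle F_n,v\rangle\le\langle F(t_n,z_n,x+v),x+v-x_n\rangle+\|F_n\|\|x_n-x\|.$$
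The first term on the right tends to $\langle F(t,z,x+v),v\rangle$. Thus $F_n/(1+\|F_n\|\|x_n-x\|)$ is pointwise bounded, and so it is bounded by the Banach–Steinhaus theorem. Since $x_n\to x$, the sequence $F_n$ is bounded. Therefore $\limsup\langle F_n,v\rangle\le\langle F(t,z,x+v),v\rangle$. Replace $v$ by $\pm\tau v$, divide by $\tau$ and let $\tau\downarrow0$. ∎

We now freeze time, state and memory. Let $Y=[0,T]\times U\times V_1\times V_2$ and $P=P_1\times P_2$. For $q=(t,u,s_1,s_2)\in Y$ and $w=(w_1,w_2)=(x,z)$, put $\|w\|=\|x\|+\|z\|$ and

$$
\begin{aligned}
B_1(q,w;y)&=\langle F(t,z,x)+Q(t,s_1,u),y-x\rangle+\Upsilon(s_2,x,y)-\Upsilon(s_2,x,x)+J_1^\circ(Nz,Mx;M(y-x)),\\
B_2(q,w;y)&=\langle G(t,x,z)-f(t),y-z\rangle+\varphi(y)-\varphi(z)+J_2^\circ(Mx,Nz;N(y-z)).
\end{aligned}
$$

Each $B_i(q,w;\cdot)$ is convex and continuous, and it vanishes at $w_i$. The function $B_2$ has the form of $B_1$ with $L_Q=a_\Upsilon=b_\Upsilon=0$. For statements about one inequality at a time, we therefore give the proof for $i=1$.

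If $q,q'$ have the same time component, put
$$d_1(q,q')=L_Q(\|u-u'\|+\|s_1-s_1'\|)+b_\Upsilon\|s_2-s_2'\|,\qquad d_2(q,q')=0.$$

**Lemma 2.5.** *Let $\{i,j\}=\{1,2\}$, and let $q,q'$ have the same time component.*

(i) $B_i(q,w;w_i')+B_i(q',w';w_i)\le\|w_i-w_i'\|\big(-\alpha_i\|w_i-w_i'\|+\beta_i\|w_j-w_j'\|+d_i(q,q')\big)$.

(ii) *If $w_i=w_i'$, then* $|B_i(q,w;y)-B_i(q',w';y)|\le\big(\beta_i\|w_j-w_j'\|+d_i(q,q')\big)\|y-w_i\|$.

(iii) *If $(q_n,w^n)\to(q,w)$ in $Y\times P$, then $\limsup B_i(q_n,w^n;y)\le B_i(q,w;y)$. Moreover, there is $C$ such that $B_i(q_n,w^n;y)\ge-C\|y-w_i^n\|$ for all $n$ and $y$.*

**Proof.** Part (i) is the sum of the estimates in $\mathfrak h(F)$, $\mathfrak h(Q)$, $\mathfrak h(\Upsilon)$ and $\mathfrak h(J_1)$. Part (ii) follows in the same way, with (5) in place of $\mathfrak h(J_1)$.

Both claims in (iii) hold term by term. For $F+Q$, use Lemma 2.4 and the continuity of $Q$. For $J_1^\circ$, use (5), upper semicontinuity, and the Lipschitz property of $J_1(Nz,\cdot)$ near $Mx$. The $\Upsilon$-term differs from $\Upsilon(s_2,x,y)-\Upsilon(s_2,x,w_1^n)$ by at most $o(1)\|y-w_1^n\|$, uniformly in $y$. The function $\Upsilon(s_2,x,\cdot)$ is continuous and has bounded subgradients along $(w_1^n)$. ∎

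**Definition 2.6.** Let $\varepsilon\ge0$. A point $w\in P$ is an *$\varepsilon$-solution at $q$* if
$$B_i(q,w;y)\ge-\varepsilon\|y-w_i\|\qquad(y\in P_i,\ i=1,2).$$
For a solution $(u^*,x^*,z^*)$ of Problem 1.1, put $w^*=(x^*,z^*)$ and $q^*(t)=(t,u^*(t),(\mathcal S_1x^*)(t),(\mathcal S_2x^*)(t))$. The solution is *uniformly calm* if there is $c$ such that
$$\|w-w^*(t)\|\le c\,\varepsilon$$
for all $t\in[0,T]$, all $\varepsilon\ge0$ and all $\varepsilon$-solutions $w$ at $q^*(t)$.

By the convex sum rule, $\varepsilon$-solutions are exactly the solutions of the static system whose two loads are perturbed by functionals of norm at most $\varepsilon$. Thus the definition is a global and time-uniform version of isolated calmness [21].

## 3. Main results

Fix a solution $(u^*,x^*,z^*)$ and parameters $\omega_1,\omega_2>0$. The regularized gap functions of [13] are
$$g_i(q,w)=\sup_{y\in P_i}\Big\{-B_i(q,w;y)-\frac1{2\omega_i}\|y-w_i\|^2\Big\}.$$

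**Proposition 3.1.** *Each $g_i$ is nonnegative and lower semicontinuous on $Y\times P$, and it is bounded on compact sets. If $w$ is an $\varepsilon$-solution at $q$, then $g_i(q,w)\le\omega_i\varepsilon^2/2$.*

**Proof.** The choice $y=w_i$ gives $g_i\ge0$. The last claim follows from $\varepsilon s-s^2/(2\omega_i)\le\omega_i\varepsilon^2/2$. By Lemma 2.5(iii), $g_i$ is a supremum of lower semicontinuous functions and is bounded along every convergent sequence. ∎

A *trial triple* is any $(u,x,z)\in C([0,T];U\times P_1\times P_2)$. We define $w(t)$ and $q(t)$ for it as in Definition 2.6, and put

$$
\Delta(t)=g_1(q(t),w(t)),\qquad \Theta(t)=g_2(q(t),w(t)),
$$

$$
r(t)=\Big\|u(t)-\mathcal T(t)u_0-\int_0^t\mathcal T(t-s)H(s,u(s),x(s))\,ds\Big\|,\qquad \eta=\sqrt\Delta+\sqrt\Theta+r .
$$

These are bounded Borel functions. The errors are
$$e_1=\|x-x^*\|,\quad e_2=\|z-z^*\|,\quad e_3=\|u-u^*\|,\quad E=e_1+e_2+e_3 .$$
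The hypotheses give

$$
|e_3(t)-r(t)|\le h\int_0^t(e_1+e_3)\,ds,\qquad d_1(q(t),q^*(t))\le L_Qe_3(t)+\gamma\int_0^te_1\,ds.\tag{7}
$$

We also use the abbreviations
$$p_1(t)=\beta_1e_2(t)+L_Qe_3(t)+\gamma\int_0^te_1\,ds,\qquad p_2(t)=\beta_2e_1(t).$$

For $\xi_i\in P_i$, let $w[\xi_i]$ be $w$ with its $i$-th component replaced by $\xi_i$. We call $(\xi_1,\xi_2)\in P$ a *$(\delta,\ell)$-correction* of $(q,w)$ if

$$
\|\xi_i-w_i\|\le\delta,\qquad B_i(q,w[\xi_i];y)\ge-\ell\delta\|y-\xi_i\|\qquad(y\in P_i,\ i=1,2).\tag{8}
$$

A point with small gap functions need not be an $\varepsilon$-solution with small $\varepsilon$. The next result shows that it lies near one.

**Proposition 3.2.** *Let $X_1,X_2$ be reflexive and $\ell=a_\Upsilon+\max_i(\mu_i+2/\omega_i)$. Then $(q,w)\in Y\times P$ has a $(\delta,\ell)$-correction for every $\delta>\max_i\sqrt{2\omega_ig_i(q,w)}$.*

**Proof.** Let $K=\{y\in P_1:\|y-x\|\le\delta\}$, a weakly compact convex set. Put $\lambda_0=(\mu_1+2/\omega_1)\delta$ and

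$$
\mathcal F(y)=F(t,z,y)+Q(t,s_1,u),\qquad \phi(y)=\Upsilon(s_2,x,y)+\lambda_0\|y-x\|,
$$

$$
b(\xi,y)=\langle\mathcal F(\xi),y-\xi\rangle+\phi(y)-\phi(\xi)+J_1^\circ(Nz,M\xi;M(y-\xi)).
$$

*Step 1: there is $\xi\in K$ with $b(\xi,\cdot)\ge0$ on $K$.* This is an existence result of Hartman–Stampacchia type, cf. [22]; we include the argument. For $y\in K$, let
$$K_y=\{\xi\in K:\langle\mathcal F(y),y-\xi\rangle+\phi(y)-\phi(\xi)+J_1^\circ(Nz,M\xi;M(y-\xi))\ge0\}.$$
Since $M$ is compact and $\phi$ is weakly lower semicontinuous, $K_y$ is weakly sequentially closed. By the Eberlein–Šmulian theorem, it is weakly compact.

Let $\xi\in\operatorname{conv}\{y_1,\dots,y_n\}$ with $y_l\in K$. As $b(\xi,\cdot)$ is convex and vanishes at $\xi$, we have $b(\xi,y_l)\ge0$ for some $l$. Monotonicity of $\mathcal F$ then gives $\xi\in K_{y_l}$. By Lemma 2.1, some $\xi$ lies in every $K_y$. Use the test point $\xi+\tau(y-\xi)$, divide by $\tau$ and let $\tau\downarrow0$. Convexity of $\phi$ and demicontinuity of $\mathcal F$ give $b(\xi,y)\ge0$.

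*Step 2: $s:=\|\xi-x\|<\delta$.* In the sum $b(\xi,x)+B_1(q,w;\xi)$, the $\Upsilon$-terms cancel. Hence
$$b(\xi,x)+B_1(q,w;\xi)\le-\lambda_0s+\mu_1s^2 .$$
Also $b(\xi,x)\ge0$, and $B_1(q,w;\xi)\ge-g_1(q,w)-s^2/(2\omega_1)\ge-\delta^2/\omega_1$. Therefore $\lambda_0s\le(\mu_1+1/\omega_1)\delta^2<\lambda_0\delta$.

*Step 3.* By Steps 1 and 2, $\xi$ is a local minimizer of the convex function $b(\xi,\cdot)$ on $P_1$. It is thus a global one. By $\mathfrak h(\Upsilon)$, for every $y\in P_1$,
$$B_1(q,(\xi,z);y)\ge b(\xi,y)-(\lambda_0+a_\Upsilon\delta)\|y-\xi\|\ge-\ell\delta\|y-\xi\|.\qquad∎$$

**Proposition 3.3.** *Let the solution be uniformly calm. Consider a trial triple and a bounded Borel function $\rho\ge0$. Suppose that $(q(t),w(t))$ has a $(\delta,\ell)$-correction for every $t$ and every $\delta>\rho(t)$. Then (4) holds with $\rho+r$ in place of $\eta$, and $C$ depends only on $c$, $\ell$, $T$ and the constants of Section 2.*

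**Proof.** Let $\xi=(\xi_1,\xi_2)$ be a correction. By Lemma 2.5(ii), $\xi$ is an $\varepsilon$-solution at $q^*(t)$ with
$$\varepsilon=(\ell+\beta_1+\beta_2)\delta+d_1(q(t),q^*(t)).$$
Thus $e_1(t)+e_2(t)\le2\delta+c\varepsilon$. Let $\delta\downarrow\rho(t)$ and use (7) to obtain
$$E(t)\le\big(2+c(\ell+\beta_1+\beta_2)\big)\rho(t)+(1+cL_Q)r(t)+\big(c\gamma+(1+cL_Q)h\big)\int_0^tE\,ds.$$
Gronwall's inequality completes the proof. ∎

**Theorem 3.4.** *Assume the standing hypotheses, and let $X_1,X_2$ be reflexive. For a solution of Problem 1.1, the following are equivalent.*

(a) *The solution is uniformly calm.*

(b) *For all $\omega_1,\omega_2>0$ there is $C$ such that (4), with $\eta=\sqrt\Delta+\sqrt\Theta+r$, holds for every trial triple.*

(c) *For some $\omega_1,\omega_2>0$ and some $C$, (4) holds for every trial triple with $r=0$.*

*The implication* (c)⇒(a) *does not require reflexivity.*

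**Proof.** For (a)⇒(b), combine Propositions 3.2 and 3.3 with $\rho=\sqrt{2\omega_1\Delta}+\sqrt{2\omega_2\Theta}$. The implication (b)⇒(c) is immediate.

Assume (c). Let $\bar w$ be an $\varepsilon$-solution at $q^*(t_0)$. Define
$$w^n(t)=w^*(t)+\max\{0,1-n|t-t_0|\}\,(\bar w-w^*(t))\in P,$$
and let $u^n$ solve (1) with $x=w_1^n$. Denote by $q_n$ and $\eta_n$ the quantities belonging to this trial triple.

We have $\int_0^T\|w^n-w^*\|\,ds\to0$. By (7), Gronwall's inequality and $\mathfrak h(\mathcal S)$, it follows that $q_n\to q^*$ uniformly. In particular, $\sigma_n:=\sup_td_1(q_n(t),q^*(t))\to0$. The set of all points $(q_n(t),w^n(t))$ is relatively compact in $Y\times P$. Hence $\sup_{n,t}\eta_n(t)<\infty$ by Proposition 3.1.

Put $\Omega=\sqrt{\omega_1/2}+\sqrt{\omega_2/2}$. If $t\ne t_0$ and $n$ is large, then $w^n(t)=w^*(t)$. By Lemma 2.5(ii), this point is a $\sigma_n$-solution at $q_n(t)$, so $\eta_n(t)\le\Omega\sigma_n$. Dominated convergence gives $\int_0^T\eta_n\,ds\to0$.

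Likewise, $w^n(t_0)=\bar w$ is an $(\varepsilon+\sigma_n)$-solution at $q_n(t_0)$, so $\eta_n(t_0)\le\Omega(\varepsilon+\sigma_n)$. Apply (4) at $t_0$ and let $n\to\infty$. This gives $\|\bar w-w^*(t_0)\|\le C\Omega\varepsilon$. ∎

**Remark 3.1.** (i) Condition $\mathfrak h(0)$ implies uniform calmness. Indeed, let $w$ be an $\varepsilon$-solution at $q^*(t)$ and $a_i=\|w_i-w_i^*(t)\|$. Lemma 2.5(i) gives $\alpha_ia_i-\beta_ia_j\le\varepsilon$ for $\{i,j\}=\{1,2\}$. So one may take
$$c=\frac{\alpha_1+\alpha_2+\beta_1+\beta_2}{\alpha_1\alpha_2-\beta_1\beta_2}.$$
The converse fails; see Remark 3.2(ii).

(ii) Estimate (4) cannot be reversed. Take all spaces and both $P_i$ equal to $\mathbb R$, with $M=N=I$, $F=x$, $G=z$, $J_1(\zeta,a)=|a|$ and all other data zero. The solution is zero. The triple $(0,\epsilon,0)$, $\epsilon>0$, has error $\epsilon$, but $\Delta=\omega_1(1+\epsilon)^2/2$.

To obtain a two-sided estimate, we replace the Clarke terms in $B_1$ and $B_2$ by the increments
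$$J_1(Nz,My)-J_1(Nz,Mx)\qquad\text{and}\qquad J_2(Mx,Ny)-J_2(Mx,Nz).$$
Call the resulting functions $\widehat B_1,\widehat B_2$. With $\lambda_i=\mu_i+1/\omega_i$, define
$$\widehat g_i^{\,\lambda}(q,w)=\sup_{y\in P_i}\Big\{-\widehat B_i(q,w;y)-\frac\lambda2\|y-w_i\|^2\Big\},\qquad D_i=\widehat g_i^{\,\lambda_i}-\widehat g_i^{\,2\lambda_i}.$$
By (6), $0\le\widehat g_i^{\,2\lambda_i}\le\widehat g_i^{\,\lambda_i}\le g_i$. Both suprema are lower semicontinuous, by Lemma 2.3 and the proof of Lemma 2.5(iii). Hence
$$\widehat\eta(t)=\sqrt{D_1(q(t),w(t))}+\sqrt{D_2(q(t),w(t))}+r(t)$$
is a Borel function with $0\le\widehat\eta\le\eta$.

**Theorem 3.5.** *Assume the standing hypotheses, and let $F(t,z,\cdot)$ and $G(t,x,\cdot)$ be Lipschitz with a uniform constant $L_0$. The spaces need not be reflexive. Let $\omega_1,\omega_2>0$.*

(i) *There is $C$ such that $\widehat\eta(t)\le C\big(E(t)+\int_0^tE\,ds\big)$ for all trial triples and all $t$.*

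(ii) *Estimate (4) holds with $\widehat\eta$ in place of $\eta$, for some $C$ and all trial triples, if and only if the solution is uniformly calm.*

*For a uniformly calm solution there is therefore $C'$ such that, for all trial triples, $t\in(0,T]$ and $1\le p\le\infty$,*
$$\frac1{C'}\|\widehat\eta\|_{L^p(0,t)}\le\|E\|_{L^p(0,t)}\le C'\|\widehat\eta\|_{L^p(0,t)}.\tag{9}$$

**Proof.** Fix $t$. Write $q=q(t)$, $w=(x,z)=w(t)$, $x^*=x^*(t)$, $\psi=\widehat B_1(q,w;\cdot)$ and $L_1=L_0+a_\Upsilon$. Put
$$b(\xi,y)=\langle F(t,z,x)+Q(t,s_1,u),y-\xi\rangle+\Upsilon(s_2,x,y)-\Upsilon(s_2,x,\xi)+J_1^\circ(Nz,M\xi;M(y-\xi)).$$
Convexity of $\Upsilon(s_2,x,\cdot)$ and (6) give

$$
\limsup_{\tau\downarrow0}\frac{\psi(\xi+\tau(y-\xi))-\psi(\xi)}\tau\le b(\xi,y)\le\psi(y)-\psi(\xi)+\frac{\mu_1}2\|y-\xi\|^2.\tag{10}
$$

The Lipschitz hypotheses give

$$
|b(\xi,y)-B_1(q,(\xi,z);y)|\le L_1\|\xi-x\|\|y-\xi\|.\tag{11}
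$$

(i) Put $a=p_1+L_1e_1$. By (2), (7), (11) and Lemma 2.5(ii), we have $b(x^*,y)\ge-a\|y-x^*\|$ on $P_1$. For $s=\|y-x\|$ we have $\|y-x^*\|\le s+e_1$. The second inequality in (10) therefore yields
$$\widehat g_1^{\,\lambda_1}\le-\psi(x^*)+\sup_{s\ge0}\Big\{a(s+e_1)+\frac{\mu_1}2(s+e_1)^2-\frac{\lambda_1}2s^2\Big\}.$$
The choice $y=x^*$ gives $\widehat g_1^{\,2\lambda_1}\ge-\psi(x^*)-\lambda_1e_1^2$. Subtracting, we obtain
$$D_1\le ae_1+\Big(\lambda_1+\frac{\mu_1}2\Big)e_1^2+\frac{\omega_1}2(a+\mu_1e_1)^2 .$$
This estimate, its analogue for $D_2$, and the bound for $r$ in (7) prove (i).

(ii) Necessity follows from $\widehat\eta\le\eta$ and the implication (c)⇒(a) of Theorem 3.4.

For sufficiency, let $\delta>\max_i\sqrt{2D_i/\lambda_i}$. Choose $\sigma\in(0,\delta]$ with $2(D_1+\sigma)\le\lambda_1\delta^2$. Apply Lemma 2.2 on $P_1$ to the continuous function $\psi+\lambda_1\|\cdot-x\|^2$, whose infimum is $-\widehat g_1^{\,2\lambda_1}$. The resulting point $\xi$ satisfies
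$$\widehat g_1^{\,\lambda_1}\ge-\psi(\xi)-\frac{\lambda_1}2\|\xi-x\|^2\ge\widehat g_1^{\,2\lambda_1}-\sigma+\frac{\lambda_1}2\|\xi-x\|^2 .$$
Hence $\|\xi-x\|\le\delta$.

Test Ekeland's inequality with $\xi+\tau(y-\xi)$, where $y\in P_1$, and let $\tau\downarrow0$. By (10), $b(\xi,y)\ge-(2\lambda_1+1)\delta\|y-\xi\|$. By (11), we obtain (8) with $\ell=2\max_i\lambda_i+1+L_1$. Now apply Proposition 3.3.

Finally, (9) follows because $v\mapsto\int_0^{\cdot}v\,ds$ has norm at most $T$ on $L^p(0,t)$. ∎

We turn to the optimal bound under $\mathfrak h(0)$. For $e,p,g\ge0$, define
$$\Gamma_i(e,p)=\max_{0\le s\le e}\Big\{s(\alpha_ie-p)-\frac{s^2}{2\omega_i}\Big\},\qquad \Phi_i(g,p)=\max\{e\ge0:\Gamma_i(e,p)\le g\}.$$
The function $\Gamma_i(\cdot,p)$ vanishes on $[0,p/\alpha_i]$. On $[p/\alpha_i,\infty)$ the maximizer is $s=\min\{e,\omega_i(\alpha_ie-p)\}$, and $\Gamma_i(\cdot,p)$ increases strictly and continuously to infinity. So $\Phi_i(g,p)$ is the unique $e\ge p/\alpha_i$ with $\Gamma_i(e,p)=g$. Solving this equation gives

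$$
\Phi_i(g,p)=\begin{cases}\dfrac{p+\sqrt{2g/\omega_i}}{\alpha_i},& p\ge(\alpha_i\omega_i-1)\sqrt{2g/\omega_i},\\[3mm]
\dfrac{p+\sqrt{p^2+4\tilde\alpha_ig}}{2\tilde\alpha_i},&\text{otherwise.}\end{cases}
$$

The second case occurs only if $\alpha_i\omega_i>1$, and then $\tilde\alpha_i>0$. The two expressions agree on their common boundary, so $\Phi_i$ is continuous. Moreover,

$$
0\le\Phi_i(g,p')-\Phi_i(g,p)\le(p'-p)/\alpha_i\qquad(p'\ge p).\tag{12}
$$

This holds because $\Gamma_i$ is nonincreasing in $p$ and $\Gamma_i(e+(p'-p)/\alpha_i,p')\ge\Gamma_i(e,p)$.

**Theorem 3.6.** *Let $\omega_1,\omega_2>0$.*

(i) *Assume the standing hypotheses and $\mathfrak h(0)$, in arbitrary Banach spaces. For every trial triple, the system*

$$
\begin{aligned}
\Pi_1(t)&=\Phi_1\Big(\Delta(t),\ \beta_1\Pi_2(t)+L_Q\Pi_3(t)+\gamma\int_0^t\Pi_1\,ds\Big),\\
\Pi_2(t)&=\Phi_2\big(\Theta(t),\ \beta_2\Pi_1(t)\big),\\
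\Pi_3(t)&=r(t)+h\int_0^t(\Pi_1+\Pi_3)\,ds
\end{aligned}\tag{13}
$$

*has a unique bounded nonnegative Borel solution, and $e_i\le\Pi_i$ on $[0,T]$ for $i=1,2,3$.*

(ii) *Prescribe nonnegative constants $\alpha_i,\beta_i,L_Q,\gamma,h$ satisfying $\mathfrak h(0)$, and continuous functions $\Delta,\Theta,r\ge0$. There are an instance of Problem 1.1 with these constants and bounded $P_i$, and a trial triple with these functions, such that $e_i=\Pi_i$ on $[0,T]$ for $i=1,2,3$.*

(iii) *If instead $\alpha_1,\alpha_2>0$ and $\beta_1\beta_2\ge\alpha_1\alpha_2$, some instance with these constants and bounded $P_i$ has two solutions. In particular, (4) fails for it.*

**Proof.** (i) Since $B_i(q^*,w^*;w_i)\ge0$, Lemma 2.5(i) and (7) give, at each time,
$$-B_i(q,w;w_i^*)\ge e_i(\alpha_ie_i-p_i).$$
We test along the segment from $w_i$ to $w_i^*$, a standard device for a single strongly monotone inequality (cf. [3, 5]). Let $y$ be the point of this segment at distance $s\le e_i$ from $w_i$. By convexity, $-B_i(q,w;y)\ge s(\alpha_ie_i-p_i)$. Hence $g_i\ge\Gamma_i(e_i,p_i)$, that is, $e_i\le\Phi_i(g_i,p_i)$.

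Let $\Psi$ be the map defined by the right side of (13) on triples of bounded nonnegative Borel functions. Together with (7), we have shown $e\le\Psi e$ for $e=(e_1,e_2,e_3)$. By (12), $\Psi$ preserves order.

Put $c_1=1$. By $\mathfrak h(0)$, there is $c_2>\beta_2/\alpha_2$ with $\beta_1c_2<\alpha_1$. Choose $c_3>0$ small and then $\sigma$ large, so that
$$\beta_1c_2+L_Qc_3+\gamma/\sigma<\alpha_1,\qquad h(1+c_3)/\sigma<c_3 .$$
By (12), $\Psi$ is a contraction in the complete metric $\max_i\sup_t\exp(-\sigma t)|\pi_i(t)-\pi_i'(t)|/c_i$. It has a unique fixed point $\Pi$, and $e\le\Psi^ne\to\Pi$.

(ii) The map $\Psi$ now preserves continuity, so $\Pi$ is continuous. Take all spaces equal to $\mathbb R$ and $P_i=[0,1+\max\Pi_i]$. Put

$$
\begin{gathered}
F=\alpha_1x-\beta_1z,\qquad G=\alpha_2z-\beta_2x,\qquad Q=-L_Qu,\qquad H=h(u+x),\\
\Upsilon(s,x,y)=-sy,\qquad(\mathcal S_2x)(t)=\gamma\int_0^tx\,ds,
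\end{gathered}\tag{14}
$$

and let all other data be zero. The standing hypotheses hold with the prescribed constants, and zero is a solution.

Consider the trial triple $(u,x,z)=(\Pi_3,\Pi_1,\Pi_2)$. Its errors are the $\Pi_i$, and its residual in (1) is $r$. For $i=1,2$,
$$-B_i(q,w;y)=(\alpha_i\Pi_i-p_i)(\Pi_i-y),\qquad \alpha_i\Pi_i\ge p_i .$$
The supremum defining $g_i$ is thus attained on $[0,\Pi_i]$ and equals $\Gamma_i(\Pi_i,p_i)$. By (13), this is the prescribed $\Delta$ for $i=1$ and the prescribed $\Theta$ for $i=2$.

(iii) Use (14) with $P_1=[0,\alpha_2]$ and $P_2=[0,\beta_2]$. Zero is a solution. Now take $x\equiv\alpha_2$, $z\equiv\beta_2$ and $u(t)=\alpha_2(\exp(ht)-1)$. Then (1) holds, $B_2=0$, and
$$B_1(q,w;y)=(\alpha_1\alpha_2-\beta_1\beta_2-L_Qu-\gamma\alpha_2t)(y-\alpha_2)\ge0\qquad(y\in P_1).$$
This is a second solution. ∎

**Corollary 3.7.** *In Theorem 3.6(i), let $r=0$. Put $\theta_i=\Phi_i(1,0)$, $\kappa=\beta_1\beta_2/(\alpha_1\alpha_2)$ and*
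$$R=\frac{\theta_1\sqrt\Delta+(\beta_1/\alpha_1)\theta_2\sqrt\Theta}{1-\kappa},\qquad k=\frac{\gamma+L_Qh\exp(hT)}{\alpha_1(1-\kappa)} .$$
*Then*

$$
\begin{gathered}
\Pi_1(t)\le R(t)+k\int_0^t\exp(k(t-s))R(s)\,ds,\\
\Pi_2\le\theta_2\sqrt\Theta+\frac{\beta_2}{\alpha_2}\Pi_1,\qquad\Pi_3(t)\le h\exp(hT)\int_0^t\Pi_1\,ds.
\end{gathered}
$$

**Proof.** We have $\Phi_i(g,0)=\theta_i\sqrt g$, so (12) gives $\Phi_i(g,p)\le\theta_i\sqrt g+p/\alpha_i$. This yields the bound for $\Pi_2$. Gronwall's inequality yields the bound for $\Pi_3$. Inserting both into the first equation of (13) gives $\Pi_1\le R+k\int_0^t\Pi_1\,ds$. Apply Gronwall's inequality again. ∎

**Remark 3.2.** (i) Assume $\mathfrak h'(0)$. The bound for $e_1$ in [13, (18)] has the form in Corollary 3.7, with $R$ and $k$ replaced by
$$R'=\frac2{C_1}\Big(\sqrt{\frac\Delta{\tilde\alpha_1}}+\frac{\beta_1}{\tilde\alpha_1}\sqrt{\frac{2\Theta}{\tilde\alpha_2}}\Big),\qquad k'=\frac{2(\gamma+L_Qh\exp(hT))}{\tilde\alpha_1C_1},\qquad C_1=1-\frac{2\beta_1\beta_2}{\tilde\alpha_1\tilde\alpha_2}.$$
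Since $\Gamma_i(e,0)\ge\tilde\alpha_ie^2$, we have $\theta_i\le\tilde\alpha_i^{-1/2}$. Also $C_1\le1-\kappa$. Hence $R\le R'/2$, and the exponential rate satisfies $k\le k'/2$. So $\Pi_1,\Pi_2,\Pi_3$ are at most $1/2$, $1/\sqrt2$ and $1/2$ times the respective bounds in [13, (18)–(20)].

(ii) Theorem 3.6(iii) concerns the whole class of problems with given constants. An individual problem may satisfy (4) far beyond $\mathfrak h(0)$. In (14) with $P_1=P_2=\mathbb R$, the $\varepsilon$-solutions along the zero solution are given by $|\alpha_1x-\beta_1z|\le\varepsilon$ and $|\alpha_2z-\beta_2x|\le\varepsilon$. By Theorem 3.4, (4) holds exactly when $\beta_1\beta_2\ne\alpha_1\alpha_2$.

(iii) The choice $A=0$, $H=0$, $u\equiv u_0$ gives the corresponding results for the history-dependent system of [13, Theorem 3.6].

## 4. Application to quasistatic contact problems of two elastic bodies

We consider the model of [1] and [13, Problem 4.2], with spatially homogeneous contact laws and an interface pressure depending on the mutual penetration.

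For $i=1,2$, let $\mathbb B_i\subset\mathbb R^k$, $k\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists of disjoint measurable parts: a clamped part $\Sigma_1^i$ of positive measure, a loaded part $\Sigma_2^i$, a foundation part $\Sigma_3^i$, and the common interface $\Sigma_4$. Subscripts $\nu$ and $\tau$ denote normal and tangential components, $\boldsymbol\varepsilon$ is the linearized strain, and $\mathbb S^k$ is the space of symmetric matrices. Given $\bar g_i\ge0$, put

$$
X_i=\{v\in H^1(\mathbb B_i;\mathbb R^k):v=0\text{ on }\Sigma_1^i\},\qquad P_i=\{v\in X_i:v_\nu\le\bar g_i\text{ on }\Sigma_3^i\}.
$$

The norm on $X_i$ is $\|\boldsymbol\varepsilon(v)\|_{L^2}$, and the sets $P_i$ are unbounded. Let $U=L^2(\Sigma_3^1)$ and $W_i=L^2(\partial\mathbb B_i;\mathbb R^k)$, and let $M,N$ be the compact trace operators.

**Problem 4.1.** Find $(u,x,z)\in C([0,T];U\times P_1\times P_2)$ such that, at each time $t$ and for all $y\in P_1$, $v\in P_2$,

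$$u(t)=u_0+\int_0^t\mathcal Q(s,u(s),x_\nu(s))\,ds,$$

$$
\begin{aligned}
&\Big(\mathcal A^1(t,\boldsymbol\varepsilon(x))+\int_0^t\mathcal L(t-s)\boldsymbol\varepsilon(x(s))\,ds,\ \boldsymbol\varepsilon(y-x)\Big)_{L^2}+\int_{\Sigma_4}j_3'(x_\nu+z_\nu)(y_\nu-x_\nu)\\
&\quad+\int_{\Sigma_3^1}\big[u(y_\nu-x_\nu)+j_1^\circ(x_\nu;y_\nu-x_\nu)+\mathcal G_b(x_\nu)(|y_\tau|-|x_\tau|)\big]\ge\langle f_1(t),y-x\rangle,
\end{aligned}
$$

$$
\begin{aligned}
&\big(\mathcal A^2(t,\boldsymbol\varepsilon(z)),\boldsymbol\varepsilon(v-z)\big)_{L^2}+\varphi(v)-\varphi(z)+\int_{\Sigma_3^2}j_2^\circ(z_\nu;v_\nu-z_\nu)\\
&\quad+\int_{\Sigma_4}j_3'(x_\nu+z_\nu)(v_\nu-z_\nu)\ge\langle f_2(t),v-z\rangle .
\end{aligned}
$$

We make the following assumptions.

$\mathfrak h(\mathcal A)$: $\mathcal A^i$ is measurable in space and continuous on $[0,T]\times\mathbb S^k$. It has uniformly linear growth in the strain and is strongly monotone in it with constant $m_{\mathcal A^i}>0$.

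$\mathfrak h(\mathrm{data})$: $\mathcal L$ is continuous from $[0,T]$ into the bounded operators on $L^2(\mathbb B_1;\mathbb S^k)$. The function $\mathcal Q:[0,T]\times\mathbb R^2\to\mathbb R$ is continuous and uniformly Lipschitz in its last two variables. Further, $f_i\in C([0,T];X_i^*)$, and $\varphi$ is convex and continuous.

$\mathfrak h(j)$: $j_1,j_2,j_3:\mathbb R\to\mathbb R$ are Lipschitz. For some $m\ge0$, the functions $j_1+\frac m2|\cdot|^2$ and $j_2+\frac m2|\cdot|^2$ are convex, and $j_3$ has an $m$-Lipschitz derivative.

$\mathfrak h(\mathcal G_b)$: $\mathcal G_b:\mathbb R\to[0,\infty)$ is $L_b$-Lipschitz, and $L_b\|M\|^2<m_{\mathcal A^1}$.

Problem 4.1 is a case of Problem 1.1 with $A=0$ and $\mathcal S_2=0$. The maps $F,G,H$ are induced by $\mathcal A^1,\mathcal A^2,\mathcal Q$. The operator $\mathcal S_1$ is the memory integral, and $Q$ collects the terms containing $\mathcal S_1x$, $u$ and $f_1$. Further,
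$$\Upsilon(s,x,y)=\int_{\Sigma_3^1}\mathcal G_b(x_\nu)|y_\tau|,\qquad J_i(\zeta,a)=\int_{\Sigma_3^i}j_i(a_\nu)+\int_{\Sigma_4}j_3(a_\nu+\zeta_\nu).$$
Since $J_i(\zeta,\cdot)+\frac m2\|\cdot\|^2$ is convex, $J_i^\circ$ is the directional derivative. By dominated convergence, it can be computed under the integral sign. The standing hypotheses then hold with $a_\Upsilon=L_b\|M\|^2$ and $m_{J_i}=m$.

Conditions $\mathfrak h(0)$ and $\mathfrak h'(0)$ fail for large $m$. The next theorem places no restriction on $m$. For $w=(x,z)$, put
$$\Lambda_1w=x_\nu|_{\Sigma_3^1},\qquad\Lambda_2w=z_\nu|_{\Sigma_3^2},\qquad\Lambda_3w=(x_\nu+z_\nu)|_{\Sigma_4}.$$

**Theorem 4.1.** *Under the four assumptions above, let $(u^*,w^*)$ solve Problem 4.1, and let $\omega_1,\omega_2>0$.*

(i) *If $j_1,j_2,j_3$ are convex, then (4) holds for some $C$ and all trial triples.*

(ii) *More generally, suppose that, for each $t$ and $l$ and at almost every point, $j_l$ is convex on a neighbourhood of the value of $\Lambda_lw^*(t)$. Then (4) holds for some $C$ and all trial triples if and only if, for each $t$, $w^*(t)$ is the only $0$-solution at $q^*(t)$.*

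(iii) *If (4) holds and the $\mathcal A^i$ are uniformly Lipschitz in the strain, then the two-sided estimate (9) holds.*

**Proof.** By Theorem 3.4, (4) is equivalent to uniform calmness. Hence (iii) follows from Theorem 3.5, and necessity in (ii) follows by taking $\varepsilon=0$.

Put $a_0=\frac12\min\{m_{\mathcal A^1}-L_b\|M\|^2,m_{\mathcal A^2}\}>0$ and $B(q,w;w')=\sum_iB_i(q,w;w_i')$. Adding the terms of Problem 4.1 gives

$$
B(q,w;w')+B(q,w';w)\le-a_0\|w-w'\|^2+I(w,w'),\tag{15}
$$

where
$$I(w,w')=\sum_{l=1}^3\int\iota_l(\Lambda_lw,\Lambda_lw'),\qquad\iota_l(a,b)=j_l^\circ(a;b-a)+j_l^\circ(b;a-b).$$
We have $\iota_l(a,b)\le m|a-b|^2$ and $|\iota_l(a,b)|\le C_0|a-b|$ for a constant $C_0$. Also $\iota_l(a,b)\le0$ if $a,b$ lie in an open interval on which $j_l$ is convex.

In case (i), $I\le0$. Then (15) gives uniform calmness with $c=1/a_0$.

For sufficiency in (ii), suppose that the solution is not uniformly calm. Then there are $t_n$ and $\varepsilon_n$-solutions $w^n$ at $q_n=q^*(t_n)$ such that $\delta_n:=\|w^n-w^*(t_n)\|>n\varepsilon_n$. By (15),

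$$
(a_0-1/n)\,\delta_n^2\le I(w^n,w^*(t_n)).\tag{16}
$$

The right side is $O(\delta_n)$. So $\delta_n$ is bounded and $\varepsilon_n\to0$. Along a subsequence, $t_n\to t$ and $w^n\rightharpoonup\bar w\in P$. By (15) again,
$$a_0\|w^n-\bar w\|^2\le\varepsilon_n\|w^n-\bar w\|-B(q_n,\bar w;w^n)+I(w^n,\bar w).$$
The last term tends to zero because the $\Lambda_l$ are compact into $L^2$. By continuity of the data, $B(q_n,\bar w;w^n)-B(q^*(t),\bar w;w^n)\to0$. By weak lower semicontinuity, $\liminf B(q^*(t),\bar w;w^n)\ge0$. Hence $w^n\to\bar w$ strongly. By Lemma 2.5(iii), $\bar w$ is a $0$-solution at $q^*(t)$, so $\bar w=w^*(t)$.

Put $v_n=(w^n-w^*(t_n))/\delta_n$. Along a further subsequence, each $\Lambda_lv_n$ converges in $L^2$ and has an $L^2$ majorant. We may also assume that $\Lambda_lw^n$ and $\Lambda_lw^*(t_n)$ converge almost everywhere to $\Lambda_lw^*(t)$.

The positive part of $\delta_n^{-2}\iota_l(\Lambda_lw^n,\Lambda_lw^*(t_n))$ is at most $m|\Lambda_lv_n|^2$. By local convexity, it vanishes for large $n$ at almost every point. Dominated convergence gives $\limsup\delta_n^{-2}I(w^n,w^*(t_n))\le0$, which contradicts (16). ∎
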